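# Explaining $k$-Nearest Neighbors: The Role of Near-Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual explanations and sufficient reasons for $k$-nearest neighbor classifiers are hard to compute. The known hardness results compare distances exactly, whereas neighbors are often retrieved only up to a factor $1+\varepsilon$. We ask how much of the hardness remains when near-ties between distances need not be resolved. For every fixed $\varepsilon>0$ and every $\ell_p$-distance, we find in deterministic polynomial time a true counterfactual within any budget that admits one valid for all $(1+\varepsilon)$-approximate neighbors. Sufficient reasons over bounded domains can be checked in the same sense. The number $k$ is part of the input, and features may be discrete or continuous. The exponent of the running time is $\tilde O(\varepsilon^{-\max\{2,p\}})$, which a reduction from Clique matches up to a logarithmic factor. Minimum sufficient reasons behave differently. Over the Boolean cube, where the exact problem is $\Sigma_2^p$-complete, they can be found in time $L^{O(\log\log L)}$ on inputs of length $L$, but not in polynomial time unless FPT = W[1].

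## 1 Introduction

**Explanations for nearest neighbors.** A $k$-nearest neighbor ($k$-NN) classifier labels a point $x$ by a majority vote among the $k$ closest training points. A *counterfactual explanation* for $x$ is a nearby point with the other label. A *sufficient reason* is a set of features whose values in $x$ force the label.

Barceló, Kozachinskiy, Romero Orth, Subercaseaux and Verschae [2] studied the complexity of these explanations. Finding a close counterfactual is NP-complete for the Hamming and $\ell_1$-distances, and also for $\ell_2$ when $k$ is part of the input. Checking a sufficient reason is coNP-complete for the first two distances when $k\ge3$. Finding a minimum one is NP-hard in all their settings, and $\Sigma_2^p$-complete over the cube when $k\geq 3$.

**Why approximate neighbors?** In high dimension, neighbors are commonly found by approximate search, which may confuse two training points at almost equal distances. An explanation that depends on the order of such points need not hold for the classifier that is actually run. Hard instances can consist entirely of such comparisons.

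**Example 1.** The reduction in [2, Theorem 5] uses the $\ell_1$-distance, $k=3$, positive points $0$ and $2v$, and two negative copies of $v$. A point $y$ is positive when both $0$ and $2v$ are at least as close to it as $v$. By convexity, the three distances are then equal. Such a $y$ exists exactly when the entries of $v$ split into two parts of equal sum. What is hard to detect here is an exact tie. ∎

Is this a property of particular reductions, or of the problems themselves?

**Context.** The survey [1] collects hardness results for counterfactuals and adds inapproximability results. For $k$-NN, work on adversarial examples offers exact methods that are exponential in $k$, as well as heuristics [18, 19]. We know of no earlier study of the question above.

The closest algorithmic results concern other problems. In Hamming space, approximation schemes based on rounding linear programs are known for Closest String [7], its version with outliers [9], and Distinguishing String Selection [5]. The last of these has both upper and lower bounds on distances. Ostrovsky and Rabani [12] enumerate approximate distance comparisons by dimension reduction. Shenmaier [15, 16] constructs, in Euclidean space and in fixed dimension, short lists that represent every point without increasing any of its distances by more than a factor $1+\varepsilon$.

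We need a stronger kind of list. It must preserve distances from both sides, stay within a possibly discrete product domain, and respect a budget exactly, for every $\ell_p$-distance and in any dimension.

**Our contributions.**

- We compute such a list in deterministic polynomial time (Theorem 1).
- We deduce that, away from near-ties, counterfactuals can be found and sufficient reasons can be checked in polynomial time, for all $p$ and unbounded $k$ (Theorem 2).
- For minimum sufficient reasons over the cube, we give an $L^{O(\log\log L)}$ algorithm (Theorem 3). We also give a polynomial-time reduction from finding cliques of size $\log\log |V|$. If features may have different scales, the problem stays NP-hard (Theorem 4).
- We show that an exponent $o(\varepsilon^{-\max\{2,p\}})$ in Theorem 2 would give an algorithm for $K$-Clique with exponent $o(K)$ (Theorem 5).

**Organization of the paper.** Sections 2 and 3 give the definitions and problems. Section 4 constructs the list, and Section 5 applies it. Section 6 treats minimum sufficient reasons, Section 7 treats the dependence on $\varepsilon$, and Section 8 concludes.

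## 2 Definitions

**Basics.** Fix an integer $p\ge1$ and put $q=\max\{2,p\}$. We write $\|\cdot\|$ for the $\ell_p$-norm and $d$ for its distance. Hidden constants may depend on $p$. All input numbers are rational, and $L$ is the input length.

**Domains.** Inputs of the classifier range over a *domain* $M=M_1\times\dots\times M_n\subseteq\mathbb R^n$. It is *finite* if every $M_i$ is an explicitly listed finite set, and *bounded* if closed bounded intervals are also allowed. Training points need not lie in $M$. In the *discrete setting*, $p=1$ and $M=\{0,1\}^n$ contains the training points.

A *separable cost* has the form $c(y)=\sum_i c_i(y_i)$. Examples are $\|x-y\|^p$ and the number of features in which $y$ differs from $x$.

**Approximate nearest neighbor classification.** The training set $S$ is the disjoint union of $S^+$ and $S^-$. It has $N$ points, and $k\le N$ is odd. Let $r^+(y)$ and $r^-(y)$ be the distances from $y$ to its $\frac{k+1}2$-th closest point in $S^+$ and in $S^-$, respectively, or $\infty$ if there is none. As in [2], $y$ is classified positively if and only if $r^+(y)\le r^-(y)$.

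An *$\varepsilon$-neighborhood* of $y$ is a set $T$ of $k$ training points such that
$$d(y,a)\le(1+\varepsilon)\,d(y,b)\qquad\text{for all }a\in T,\ b\in S\setminus T.$$
The label of $y$ is the majority label of some $0$-neighborhood. We call $y$ *$\varepsilon$-surely positive* if all its $\varepsilon$-neighborhoods have a positive majority, and define *$\varepsilon$-surely negative* symmetrically.

**Proposition 1.** *A point $y$ is $\varepsilon$-surely positive if and only if $r^-(y)>(1+\varepsilon)r^+(y)$.*

*Proof.* We may assume that both radii are finite. An $\varepsilon$-neighborhood with a negative majority contains a point at distance at least $r^-(y)$ and omits one at distance at most $r^+(y)$. Hence $r^-(y)\le(1+\varepsilon)r^+(y)$.

Conversely, assume this inequality. Multiply the distances to positive points by $1+\varepsilon$ and sort, placing negative points first in ties. The first $k$ points form an $\varepsilon$-neighborhood with a negative majority. ∎

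Points $y,z$ are *$\gamma$-similar* if $d(y,s)$ and $d(z,s)$ are within a factor $1+\gamma$ of each other for every $s\in S$. For $\alpha,\gamma\in[0,1]$, this implies:

$$\text{every $\alpha$-neighborhood of one is an $(\alpha+6\gamma)$-neighborhood of the other.}\tag{1}$$

## 3 Problems

Every input includes $M$, $S^+$, $S^-$, $k$ and a point $x\in M$. We assume that $x$ is classified positively. For the other case, exchange the two classes in our algorithms.

**Counterfactual explanations.** A *counterfactual* is a negatively classified point of $M$. It is *$\varepsilon$-robust* if it is $\varepsilon$-surely negative.

> PROBLEM: $\varepsilon$-Counterfactual Explanation
> INPUT: A separable cost $c$ and a budget $B$
> OUTPUT: A counterfactual of cost at most $B$, or None. The answer None is allowed only if no $\varepsilon$-robust counterfactual has cost at most $B$

**Abductive explanations.** A *completion* of $X\subseteq\{1,\dots,n\}$ is a point of $M$ that agrees with $x$ on $X$. The set $X$ is a *sufficient reason* if all its completions are positive. It is *$\varepsilon$-robust* if they are all $\varepsilon$-surely positive. Both properties pass to supersets.

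> PROBLEM: $\varepsilon$-Check Sufficient Reason
> INPUT: A set $X$ of features
> OUTPUT: Yes, if $X$ is an $\varepsilon$-robust sufficient reason. No, if $X$ is not a sufficient reason

> PROBLEM: $\varepsilon$-Minimum Sufficient Reason
> INPUT: An integer $\ell$
> OUTPUT: Yes, if some $\varepsilon$-robust sufficient reason has size at most $\ell$. No, if no sufficient reason has size at most $\ell$

In the remaining cases either answer is allowed. We study these two problems over bounded domains only, since from a sufficiently remote point all training points are nearly tied.

## 4 Representative Points

**Theorem 1.** *Given a finite domain $M$, a set $S$, a separable cost $c$, a budget $B$ and $\varepsilon\in(0,1/2]$, one can compute in deterministic time $L^{O(\varepsilon^{-q}\log(1/\varepsilon))}$ a list of points of $M$ of cost at most $B$ such that every point of $M$ of cost at most $B$ is $\varepsilon$-similar to a point of the list.*

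We first describe the plan. The distances from an unknown point $y$ are guessed from a short list, and a linear program finds a fractional point with those distances. Rounding it can fail when single coordinates matter too much. In that case the dual program gives a distribution that tends to reveal coordinates of $y$, and we fix coordinates until rounding is possible.

*Proof of Theorem 1.* Let $\delta=\Theta(\varepsilon)$ be a sufficiently small power of two. Fix $y\in M$ with $c(y)\le B$. To *guess* an object means to try all possibilities. Each sequence of guesses produces at most one point, always in $M$ and within budget. We show that the right guesses produce a point similar to $y$. The points of $S\cap M$ within budget are listed directly, so assume $y\notin S$.

**Normalization.** Guess a training point closest to $y$ and translate it to the origin. Guess one of $O(L)$ powers of two and rescale so that $1/4<\|y\|\le1/2$. For $s\in S$ we then have
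$$d(y,s)\ge\max\{\|y\|,\|s\|-\|y\|\}\ge\tfrac14\max\{1,\|s\|\}.$$

An *item* is a pair $a=(i,v)$ with $v\in M_i$, and its *mass* is $m(a)=|v|^p$. We view a point as a set containing one item for each coordinate. Discard the items of mass above $1$. Among nonzero items with the same coordinate, sign and value of $\lfloor\log_{1+\delta}|v|\rfloor$, keep only a cheapest one.

Replacing the items of $y$ by the kept ones does not raise its cost. It moves $y$ by at most $\delta\|y\|$, so each $d(y,s)$ changes by a factor $1\pm\delta$. We may therefore assume that $y$ consists of kept items and that
$$\|y\|\le1,\qquad d(y,s)^p\ge8^{-p}\nu_s,\quad\text{where }\nu_s=\max\{1,\|s\|^p\}.$$

A *fractional point* $\mu$ consists of a probability distribution $\mu_i$ on the items of each coordinate $i$. For a function $g$ on items, write $g(\mu)=\sum_a\mu(a)g(a)$. This also defines $g$ on ordinary points. With $C=p2^{p-1}+1$, put
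$$G(u,v)=|u-v|^p-|u|^p-|v|^p,\qquad \kappa_s(i,v)=\frac{G(v,s_i)}{C\nu_s},\qquad\sigma_s(i)=\frac{|s_i|^p}{\nu_s}.$$
Then $\sum_i\sigma_s(i)\le1$ and $d(z,s)^p=\|s\|^p+m(z)+C\nu_s\kappa_s(z)$. It suffices to find a point $z$ with
$$c(z)\le B,\qquad m(z)=m(y)\pm O(\delta),\qquad\kappa_s(z)=\kappa_s(y)\pm O(\delta)\ \text{ for all }s.\tag{2}$$

The function $G$ is symmetric and homogeneous, and $|G(u,v)|\le C|u||v|^{p-1}$ when $|u|\le|v|$. For an item $a=(i,v)$, abbreviate $m=m(a)$ and $\sigma=\sigma_s(i)$. Since $\nu_s\ge1$ and $q\ge p$,
$$|\kappa_s(a)|\le\min\{m,\sigma\}^{1/q}\max\{m,\sigma\}^{1-1/q}.\tag{3}$$
In particular, $|\kappa_s(\mu)|\le2$ whenever $m(\mu)\le1$.

**Guessing the distances.** We begin with a martingale estimate.

**Lemma 1.** *Let $\xi_1,\dots,\xi_D$ be independent uniform signs. Let $s^j\in S$ depend only on $\xi_1,\dots,\xi_{j-1}$, and let $\mu$ be a fractional point with $m(\mu)\le1$ that may depend on all the signs. Then $\mathbb E\sum_j\xi_j\kappa_{s^j}(\mu)=O(D^{1-1/q})$.*

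*Proof.* We write $C\nu_s\kappa_s(\mu)$ as a sum of at most three pairings $\langle\alpha(\mu),\beta(s)\rangle$. Each pairing has a finite exponent $r\ge q/(q-1)$, with conjugate $r'$, such that
$$\|\alpha(\mu)\|_{r'}\le1,\qquad\|\beta(s)\|_r^r=O(\|s\|^p).$$

Take $n$ copies of the real line, each with the measure $|t|^{p-1}dt$, and set
$$\alpha(\mu)(i,t)=\mathbb E_{u\sim\mu_i}\big[\operatorname{sgn}(u)\,\mathbf 1\{t\text{ lies between }0\text{ and }u\}\big].$$
We have $|\alpha|\le1$ and $\int|\alpha|\le m(\mu)/p$, so all its $L_{r'}$-norms are at most $1$. Suppose that $H(u,v)$ is absolutely continuous in $u$ and $H(0,v)=0$. Then $\sum_i\mathbb E_{u\sim\mu_i}H(u,s_i)$ is the pairing of $\alpha(\mu)$ with $(i,t)\mapsto\phi_{s_i}(t)$, where $\phi_v(t)=\partial_1H(t,v)/|t|^{p-1}$.

For $p=1$, take $H=G$. Then $\phi_v(t)=\operatorname{sgn}(t-v)-\operatorname{sgn}t$ and $\int\phi_v^2=4|v|$, so $r=2$ works.

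For $p\ge2$, write $v^*=\operatorname{sgn}(v)|v|^{p-1}$ and $G(u,v)=H(u,v)-puv^*$. The last term pairs $(\mathbb E_{\mu_i}u)_i$, which lies in the unit ball of $\ell_p$, with $(-ps_i^*)_i$. Here $r=p/(p-1)$ works.

Next, $\partial_1H(t,v)=p\big((t-v)^*-t^*+v^*\big)$. By the mean value theorem,
$$|\phi_v(t)|=O(|v/t|^{p-2})\ \text{ if }|t|\le|v|,\qquad|\phi_v(t)|=O(|v/t|)\ \text{ if }|t|>|v|.$$
Split $\phi_v$ into these two pieces. Use $r=p/(p-1)$ for the first and $r=p+1$ for the second. In each range $\int|\phi_v|^r|t|^{p-1}dt=O(|v|^p)$, because $(p-2)p/(p-1)<p<p+1$. This gives the representation.

For one pairing, put $\beta_j=\beta(s^j)/\nu_{s^j}$, so that $\|\beta_j\|_r=O(1)$. Burkholder's inequality [4] states that real martingale differences satisfy $\mathbb E|\sum X_j|^r\le C_r\mathbb E(\sum X_j^2)^{r/2}$ for $1<r<\infty$. Applying it pointwise gives
$$\mathbb E\Big\|\sum_j\xi_j\beta_j\Big\|_r^r\le C_r\,\mathbb E\int\Big(\sum_j\beta_j^2\Big)^{r/2}=O(D^{\max\{1,r/2\}}).$$
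By Hölder's inequality, the pairing contributes $O(D^{\max\{1/r,1/2\}})=O(D^{1-1/q})$. ∎

The next lemma is an algorithmic form of a covering argument from online learning [8, 3, 14].

**Lemma 2.** *In time $L^{O(\delta^{-q}\log(1/\delta))}$ one can list vectors $(t_s)_{s\in S}$ such that, for every fractional point $\mu$ with $m(\mu)\le1$, some listed vector satisfies $|\kappa_s(\mu)-t_s|\le2\delta$ for all $s$.*

*Proof.* A *cell* is an interval $[j\delta,(j+1)\delta]\subseteq[-2,2]$ with $j$ an integer. A *system* $Q$ is a set of constraints $(s,I)$, each requiring that $\kappa_s(\mu)$ lie in the cell $I$. Define its rank recursively:

- $Q$ has rank at least $0$ if some $\mu$ with $m(\mu)\le1$ satisfies it;
- $Q$ has rank at least $D+1$ if, for some $s$ and disjoint cells $I,J$, both $Q\cup\{(s,I)\}$ and $Q\cup\{(s,J)\}$ have rank at least $D$.

Adding constraints cannot increase the rank.

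Suppose the empty system has rank at least $D$. Unfold the definition $D$ times, taking the upper or lower cell at step $j$ according to a random sign $\xi_j$. Let $s^j$ be the training point used at that step, and let $\theta_j$ be the midpoint of the gap between its two cells. A solution $\mu$ of the final system satisfies $\xi_j(\kappa_{s^j}(\mu)-\theta_j)\ge\delta/2$ for all $j$. Since $\mathbb E\xi_j\theta_j=0$, Lemma 1 gives $D\delta/2=O(D^{1-1/q})$.

Thus all ranks are at most some $D_0=O(\delta^{-q})$, and a rank can be computed by solving $(N/\delta)^{O(D_0)}$ linear programs.

For each feasible $Q$ with at most $D_0$ constraints, let $t_s$ be the left endpoint of the leftmost cell $I$ such that adding $(s,I)$ preserves the rank. List this vector if all its entries are defined.

Given $\mu$, start from the empty system and add constraints satisfied by $\mu$ for as long as one of them lowers the rank. This stops within $D_0$ steps. At that stage, for each $s$, a cell containing $\kappa_s(\mu)$ preserves the rank. Any two rank-preserving cells for $s$ intersect, since otherwise the rank would be higher. Hence $|\kappa_s(\mu)-t_s|\le2\delta$. ∎

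Guess such a vector for $y$, and a multiple $t_0$ of $\delta$ with $|m(y)-t_0|\le\delta$. Guess also the set $T_0$ of items of $y$ with mass above $\delta^q$, which has at most $\delta^{-q}$ elements. Discard all other items with mass above $\delta^q$.

For a set of items $T\supseteq T_0$, let $P(T)$ be the polytope of fractional points that satisfy $\mu(a)=1$ for all $a\in T$, and
$$c(\mu)\le B,\qquad m(\mu)\le1,\qquad|m(\mu)-t_0|\le\delta,\qquad|\kappa_s(\mu)-t_s|\le2\delta\ \text{ for all }s.$$
If $T\subseteq y$, then $y\in P(T)$.

**Finding a fractional point that can be rounded.** Let $\tilde\kappa_s(a)=\kappa_s(a)$ if $\delta^qm\le\sigma\le\delta^{-q}m$, and let it be $0$ otherwise. By (3), each dropped value has absolute value at most $\delta(m+\sigma)$. Thus every fractional point satisfies
$$|\tilde\kappa_s(\mu)-\kappa_s(\mu)|\le\delta(m(\mu)+1).\tag{4}$$

Put $\Lambda=\lceil\log_2L\rceil$, $\lambda=\Lambda/\delta$ and $\tau=\delta^q/\Lambda$. The *level* of an item is $h(a)=\lceil m(a)/\tau\rceil$. The item is *heavy* if $h(a)\ge2$, and *light* otherwise. Inequality (3) gives $|\tilde\kappa_s(a)|\le\delta^{1-q}m$ and $\tilde\kappa_s(a)^2\le\delta^{2-q}m(m+\sigma)$. Therefore
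$$\lambda|\tilde\kappa_s(a)|\le h(a),\qquad\lambda^2\tilde\kappa_s(a)^2\le\Lambda h(a)(m+\sigma).$$

Define $\psi_s(a)=3^{h(a)}\lambda^2\tilde\kappa_s(a)^2$. From $e^t\le1+t+t^2e^{|t|}$ we get
$$e^{\pm\lambda\tilde\kappa_s(a)}\le1\pm\lambda\tilde\kappa_s(a)+\psi_s(a).\tag{5}$$
A light item has $\psi_s(a)\le3\Lambda(m+\sigma)$. Since $\tilde\kappa_s(a)\ne0$ implies $m\le\delta^{-q}\sigma$, every item has
$$\psi_s(a)\le2\Lambda\delta^{-q}6^{h(a)}\sigma.\tag{6}$$

Call $T$ *good* if some $\mu\in P(T)$ satisfies
$$\sum_{\text{heavy }a\notin T}\mu(a)\psi_s(a)\le\Lambda\qquad\text{for all }s.$$
This is a linear program. Light items contribute at most $6\Lambda$, so such a witness $\mu$ satisfies
$$\sum_{a\notin T}\mu(a)\psi_s(a)\le7\Lambda\qquad\text{for all }s.\tag{7}$$

**Lemma 3.** *If the guesses are right, a good set can be found in time $L^{O(\delta^{-q}\log(1/\delta))}$.*

*Proof.* Suppose that $P(T)\ne\emptyset$ and that $T$ is not good. By linear programming duality, we can compute a distribution $\pi$ on $S$ such that
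$$\sum_{\text{heavy }a\notin T}\mu(a)\,\mathbb E_{s\sim\pi}\psi_s(a)>\Lambda\qquad\text{for all }\mu\in P(T).$$
For a heavy item $a=(i,v)\notin T$, define
$$\rho_T(a)=\tfrac\delta4\,2^{-h(a)}\,\mathbb E_{s\sim\pi}\sigma_s(i),\qquad W(a)=8\delta^{-q-1}12^{h(a)}.$$
Heavy items of one level differ in absolute value by a factor less than $2$. After normalization, a coordinate therefore has at most $4/\delta$ of them. Hence $\sum_a\rho_T(a)\le1$.

Let $Y$ be the set of heavy items of $y$ outside $T_0$. If $T\subseteq y$, taking $\mu=y$ and using (6) gives
$$\sum_{a\in Y\setminus T}\rho_T(a)W(a)>1.\tag{8}$$
Since $m(y)\le1$, we have $|Y|\le1/\tau$ and $\sum_{a\in Y}h(a)\le2/\tau$. It follows that
$$\prod_{a\in Y}W(a)\le W^*:=(1152\,\delta^{-q-1})^{1/\tau}.$$
Put $\eta=1/(2^{1+1/\tau}W^*)$. Then $1/\eta=L^{O(\delta^{-q}\log(1/\delta))}$.

We search in rounds $j=0,\dots,1/\tau$, where round $j$ deals with the sets having $|T\setminus T_0|=j$. Give $T_0$ weight $w(T_0)=1$. In each round, *examine* the sets of weight at least $\eta$, and stop if one is good. Otherwise, each examined $T$ with $P(T)\ne\emptyset$ sends weight $w(T)\rho_T(a)$ to $T\cup\{a\}$, for every heavy $a\notin T$. The weight of a set is the sum of what it receives.

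Each round has total weight at most $1$, so it examines at most $1/\eta$ sets. The weight of a set is determined by its subsets, so it has $2^{O(1/\tau)}\mathrm{poly}(L/\delta)$ bits. This gives the time bound.

Suppose that no good set is found, and consider
$$Z_j=\sum_{A\subseteq Y,\ |A|=j}w(T_0\cup A)\prod_{a\in A}W(a).$$
We have $Z_0=1$. By (8), each examined set in this sum passes to $Z_{j+1}$ more than its own contribution to $Z_j$. An unexamined set contributes less than $\eta W^*$, and there are at most $2^{1/\tau}$ sets $A$ over all rounds. Hence $Z_{|Y|+1}\ge1/2$. But $Z_{|Y|+1}$ is an empty sum, a contradiction. ∎

**Rounding within the budget.** We use Feige's inequality [6]: if $Y_i$ are independent and nonnegative with means at most $1$, then for every $\gamma>0$,
$$\Pr\Big[\sum Y_i<\sum\mathbb EY_i+\gamma\Big]\ge\min\Big\{\frac{\gamma}{1+\gamma},\frac1{13}\Big\}.$$

**Lemma 4.** *From a good set $T$ and its witness $\mu$, one can compute in time $\mathrm{poly}(L/\delta)$ a point $z$ with $c(z)\le c(\mu)$, $m(z)=m(\mu)\pm O(\delta)$, and $\tilde\kappa_s(z)=\tilde\kappa_s(\mu)\pm O(\delta)$ for all $s$.*

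*Proof.* Items outside $T$ have $m(a)\le\delta^2$ and $|\tilde\kappa_s(a)|\le\delta$. Draw the items $a_i\sim\mu_i$ of $z$ independently.

Let $X_i$ be the cost of $a_i$ minus the least cost in the support of $\mu_i$. Put $E_0=\sum_i\mathbb EX_i$ and $\theta=\max_i\mathbb EX_i$. The cost condition is $\sum X_i\le E_0$. If $\theta=0$, it always holds and we set $\hat X_i=0$.

Otherwise, choose a coordinate attaining $\theta$ and fix it to a cheapest item in its support. This changes the means of $m(z)$ and $\tilde\kappa_s(z)$ by at most $2\delta$, and lowers $\sum\mathbb EX_i$ to $E_0-\theta$. Round each $X_i$ up to a multiple $\hat X_i$ of $\theta/(2n)$. Then $\sum\mathbb E\hat X_i\le E_0-\theta/2$ and $\mathbb E\hat X_i\le3\theta/2$. Feige's inequality with $\gamma=1/3$ gives $\Pr[\sum\hat X_i\le E_0]\ge1/13$.

Round masses down to multiples $\hat m$ of $\delta/n$. The variance of $\hat m(z)$ is at most $\delta^2m(\mu)\le\delta^2$. By Chebyshev's inequality, the event
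$$\mathcal E=\Big\{\sum\hat X_i\le E_0\ \text{ and }\ |\hat m(z)-\mathbb E\hat m(z)|\le10\delta\Big\}$$
has probability at least $1/13-1/100>1/20$. It implies the conditions on cost and mass.

For each $s$ and each sign, let $Z_{s,\pm}$ be the product of $1\pm\lambda\tilde\kappa_s(a_i)+\psi_s(a_i)$ over the coordinates that remain random. By (5) and (7),
$$Z_{s,\pm}/\mathbb EZ_{s,\pm}\ge\exp\big(\pm\lambda(\tilde\kappa_s(z)-\mathbb E\tilde\kappa_s(z))-7\Lambda\big).$$
The random variable
$$\Phi=\mathbf 1_{\mathcal E}\cdot\Big(1-\frac1{40N}\sum_{s,\pm}\frac{Z_{s,\pm}}{\mathbb EZ_{s,\pm}}\Big)$$
has mean at least $\Pr[\mathcal E]-1/20>0$. Every outcome with $\Phi>0$ lies in $\mathcal E$ and satisfies, for all $s$,
$$|\tilde\kappa_s(z)-\mathbb E\tilde\kappa_s(z)|\le(7\Lambda+\ln 40N)/\lambda=O(\delta).$$

We find such an outcome by the method of conditional expectations, as in [13]. Each $Z_{s,\pm}$ is a product of rational factors, one for each coordinate. The event $\mathcal E$ depends on two sums with $\mathrm{poly}(L/\delta)$ relevant values, since $E_0\le n\theta$. Dynamic programming over the coordinates therefore computes the conditional expectations of $\Phi$ exactly. ∎

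By (4) and the definition of $P(T)$, the point $z$ satisfies (2). There are $L^{O(\delta^{-q}\log(1/\delta))}$ sequences of guesses, which completes the proof of Theorem 1. ∎

## 5 Tractable Explanations for Every $\ell_p$-distance

**Theorem 2.** *For $\varepsilon\in(0,1/2]$ and $k$ part of the input, the following problems can be solved in deterministic time $L^{O(\varepsilon^{-q}\log(1/\varepsilon))}$:*

1. *$\varepsilon$-Counterfactual Explanation, over finite domains with any separable cost, and over bounded domains or $\mathbb R^n$ with the cost $\|x-y\|^p$.*
2. *$\varepsilon$-Check Sufficient Reason, over bounded domains.*

*Proof.* Let $\gamma$ be a sufficiently small constant multiple of $\varepsilon$. Assume first that the domain is finite.

For item 1, compute the list of Theorem 1 with accuracy $\gamma$, and return a negatively classified member if there is one. Suppose $y$ is an $\varepsilon$-robust counterfactual within budget, and let $z$ be its representative. By (1), every $0$-neighborhood of $z$ is an $\varepsilon$-neighborhood of $y$. So $z$ is negative.

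For item 2, compute the list for the domain of completions of $X$, with zero cost. Answer Yes if all its members are $\varepsilon$-surely positive, which we test by Proposition 1. A robust sufficient reason is clearly accepted. If a completion $y$ is negative, it has a $0$-neighborhood with a negative majority. This is an $\varepsilon$-neighborhood of the representative of $y$, so $X$ is rejected.

We now allow intervals, assuming $N\ge2$. Over $\mathbb R^n$, the budget confines us to a bounded box around $x$. Let $\Delta$ be the least $\ell_\infty$-distance between two training points, and put $\eta=\gamma^2\Delta/n$. Replace each interval $M_i$ by those of its elements that have one of the forms
$$x_i,\qquad s_i,\qquad s_i\pm\eta(1+\gamma)^j\qquad(s\in S,\ j=0,1,2,\dots).$$
The new instance has size $\mathrm{poly}(L/\gamma)$.

Given $y$, move each coordinate toward $x_i$ until it reaches this grid. The resulting point $y'$ costs no more than $y$. Let $b$ be a training point closest to $y$. Then $|y_i-y_i'|\le\max\{\eta,\gamma|y_i-b_i|\}$, and so
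$$d(y,y')\le\gamma\,d(y,b)+\gamma^2\Delta.$$

If $d(y,b)\ge\gamma\Delta$, then $y$ and $y'$ are $O(\gamma)$-similar. Otherwise $b$ belongs to every $1$-neighborhood of both points, and all other distances change by a factor $1+O(\gamma)$. In both cases (1) holds for $y$ and $y'$ with $O(\gamma)$ in place of $6\gamma$. This is all that the preceding arguments use. ∎

The proof of item 1 needs only that the label is an efficiently computable function of the neighborhood. It therefore also covers any number of classes.

**Corollary 1.** *Over bounded domains and for fixed $\varepsilon$, one can compute in polynomial time a sufficient reason none of whose proper subsets is an $\varepsilon$-robust sufficient reason.*

*Proof.* Start with all features. Consider each once, and remove it if the test of item 2 accepts the smaller set. Accepted sets are sufficient reasons. Every proper subset of the final set is contained in a rejected set, so it is not robust. ∎

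## 6 Minimum Sufficient Reasons

Throughout this section $\varepsilon$ is fixed, and hidden constants may depend on it.

**The upper bound in the discrete setting.**

**Theorem 3.** *In the discrete setting, $\varepsilon$-Minimum Sufficient Reason can be solved in time $L^{O(\log\log L)}$, with $k$ part of the input. Each answer Yes comes with a sufficient reason of size at most $\ell$.*

*Proof.* We may assume $\varepsilon\le1/2$. Identify points with sets of coordinates, and flip coordinates so that $x=\emptyset$. We may also assume that $R=n-\ell\ge1$ and that $r^-$ is finite, since otherwise the answer is immediate.

Suppose that an $R$-set $F$ is the complement of an $\varepsilon$-robust sufficient reason. We generate candidate $R$-sets, one of which has an $(\varepsilon/4)$-robust complement. Testing all candidates on the original instance with Theorem 2 then solves the problem.

By Proposition 1,
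$$r^-(y)-r^+(y)\ge\tfrac\varepsilon2\,r^-(y)\qquad\text{for all }y\subseteq F.\tag{9}$$
The functions $r^\pm$ are $1$-Lipschitz. If $r^-(x)\ge10R/\varepsilon$, then every $y$ with $|y|\le R$ has $r^-(y)-r^+(y)\ge0.3\,\varepsilon r^-(x)$ and $r^+(y)\le r^-(x)$. In this case any $R$-set works.

Otherwise $r^\pm(y)\le11R/\varepsilon$ whenever $|y|\le R$. Training points of size above $b=12R/\varepsilon$ do not affect these values, so we ignore them.

It suffices to find a candidate $F'$ such that, for some $t>0$:

- (i) $r^-(y)\ge\varepsilon t/4$ for all $y\subseteq F$;
- (ii) for each $y'\subseteq F'$ there is $y\subseteq F$ with $|d(y,s)-d(y',s)|\le\varepsilon^2t/64$ for all $s$.

Indeed, (9) then gives $r^-(y')-r^+(y')\ge\frac{3\varepsilon}8r^-(y)$ and $r^+(y')\le r^-(y)$. Put $\gamma=\varepsilon^2/256$.

*Case 1: $R\ge\gamma^{-2}\ln(2L)$.* We take $t=R$. Let $\chi_i=(1-2s_i)_{s\in S}$, so that $d(y,s)=|s|+\sum_{i\in y}\chi_i[s]$. Consider the convex set
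$$Z_F=\Big\{\sum_{i\in F}u_i\chi_i:\ u\in[0,1]^F\Big\}.$$
By independent rounding, Hoeffding's inequality and a union bound, each point of $Z_F$ is within $\ell_\infty$-distance $\gamma R$ of $\sum_{i\in y}\chi_i$ for some $y\subseteq F$.

Rounding $u\equiv1/2$ gives $\hat y\subseteq F$ with $d(\hat y,s)=|s\setminus F|+R/2\pm\gamma R$ for all $s$. Every $y\subseteq F$ has $d(y,s)\ge|s\setminus F|$. Therefore
$$r^-(y)+(\tfrac12+\gamma)R\ \ge\ r^-(\hat y)\ >\ (1+\varepsilon)r^+(\hat y)\ \ge\ (1+\varepsilon)(\tfrac12-\gamma)R,$$
which proves (i).

Let $J=\lceil\gamma^{-2}\rceil$. Let $\mathcal A$ consist of $\emptyset$ and all intersections of between $1$ and $J$ training points. Apply Theorem 1 to $\mathcal A$, with cost $-|y|$, budget $-R$ and a constant accuracy $\gamma'$. Trim each listed set to $R$ elements, and take these polynomially many sets as candidates.

Members of $\mathcal A$ have size at most $b$. So the candidate $F'$ that represents $F$ satisfies $|F'\cap A|=|F\cap A|\pm O(\gamma'R)$ for all $A\in\mathcal A$.

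Suppose $g(i)\in[-1,1]$ depends only on the membership of $i$ in $J$ given training points. Then $g$ is a linear combination of a constant and indicators of members of $\mathcal A$, with coefficients of total absolute value at most $3^J$. For small enough $\gamma'$, every such $g$ satisfies
$$\Big|\sum_{i\in F'}g(i)-\sum_{i\in F}g(i)\Big|\le\gamma R.\tag{10}$$

The support function of $Z_F$ is $h_F(w)=\sum_{i\in F}\max\{0,\langle w,\chi_i\rangle\}$. Fix $w$ with $\|w\|_1=1$. Following Maurey's sampling argument, let $\hat w$ be the average of $J$ independent signed standard basis vectors with mean $w$. Then $\mathbb E|\langle\hat w-w,\chi_i\rangle|\le\gamma$ for every $i$. For some outcome, these errors summed over $F$ and over $F'$ total at most $2\gamma R$.

Applying (10) to $g(i)=\max\{0,\langle\hat w,\chi_i\rangle\}$ gives $h_{F'}(w)\le h_F(w)+3\gamma R$. Thus every point of $Z_{F'}$ is within $\ell_\infty$-distance $3\gamma R$ of $Z_F$. Rounding adds $\gamma R$, which proves (ii).

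*Case 2: $R<\gamma^{-2}\ln(2L)$.* Now $b=O(\log L)$. Start with $U=\emptyset$. While some training point $s$ contains more than a $\gamma$-fraction of $F\setminus U$, add $s\cap F$ to $U$. There are $O(\log\log L)$ steps, each with at most $N2^b=L^{O(1)}$ possibilities, so we can guess the final $U$.

Let $Z=F\setminus U$ and $t=|Z|$. If $t=0$, the candidate $U$ works. Otherwise $|s\cap Z|\le\gamma t$ for all $s$. We look for any $t$-set $Z'$ disjoint from $U$ with this same property.

Put $j=\lfloor\gamma t\rfloor+1$ and $n_0=\lceil2b(N2^t)^{1/j}\rceil$. A random $t$-subset of any $n_0$ coordinates meets some training point in at least $j$ elements with probability at most $N2^t(b/n_0)^j<1$. Hence a suitable $Z'$ lies among the first $n_0$ coordinates outside $U$. If there are fewer such coordinates, $Z$ itself lies among them. Exhaustive search tries at most
$$n_0^t\le(4b)^t(N2^t)^{1/\gamma}=L^{O(\log\log L)}$$
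sets. We take $F'=U\cup Z'$.

For (ii), match $y'\subseteq F'$ with a set $y\subseteq F$ of the same size that agrees with it on $U$. Their distances to any $s$ differ by at most $2\gamma t$. For (i), every $y\subseteq F$ satisfies
$$r^-(y)+t\ \ge\ r^-(y\cup Z)\ >\ (1+\varepsilon)r^+(y\cup Z)\ \ge\ (1+\varepsilon)(1-\gamma)t.\qquad∎$$

**Lower bounds.** Part of the hardness survives, however large $\varepsilon$ is. The groups of geometrically growing size used below are inspired by Marx's work on Closest Substring [10], where a doubly logarithmic exponent also appears.

**Theorem 4.** *For every fixed $\varepsilon>0$, the following hold already for $k=1$.*

1. *$K$-Clique on a graph with vertex set $V$ reduces in time $2^{O(2^K)}|V|^{O(1)}$ to $\varepsilon$-Minimum Sufficient Reason in the discrete setting.*
2. *For every $p$, $\varepsilon$-Minimum Sufficient Reason is NP-hard over domains with two values per feature.*

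By item 1, a polynomial-time algorithm in the discrete setting would imply FPT = W[1]. For $K=\lfloor\log_2\log_2|V|\rfloor$ the reduction is polynomial. So time $L^{o(\log\log L)}$ in Theorem 3 would detect cliques of this size in time $|V|^{o(K)}$.

*Proof.* In both constructions, points are identified with their supports and $x=\emptyset$ is a positive training point. If $F$ contains a negative training point, its complement is not a sufficient reason.

Suppose that $F$ contains none. Then $d(y,b)>\|y\setminus b\|$ for all $y\subseteq F$ and $b\in S^-$. Put $A=\lceil1+\varepsilon\rceil$. The complement of $F$ is $\varepsilon$-robust provided that, for all such $y$ and $b$,
$$\text{some }a\in S^+\text{ satisfies }d(y,a)\le\|y\setminus b\|/A.\tag{11}$$

*Item 1.* Assume $K\ge2$. Name the vertices by bit strings of length $w$, where $w$ is a positive multiple of $2^K$ and $w\le\log_2|V|+2^K$. For $j=1,\dots,K$, group $j$ has $2^j$ *slots*, each holding $w/2^j$ bits. Filling a group spells a string of length $w$. A coordinate is a slot together with a possible content, and it has *weight* $2^{-j}$ if the slot is in group $j$.

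- The negative points are the pairs of coordinates sharing a slot, and the fillings of two groups that do not spell adjacent vertices.
- The positive points are all other sets that have at most one coordinate per slot and weight at most $2+2A$.

There are $R=2^{K+1}-2$ slots, and hence at most $2^R2^{(2+2A)w}$ positive points. The whole instance has the claimed size. Set $\ell=n-R$.

A set of at least $R$ coordinates either uses a slot twice or fills every group. If there is no $K$-clique, it contains a negative point in both cases.

If there is a clique, let $F$ spell it. Fix $y\subseteq F$ and $b\in S^-$, and put $y'=y\setminus b$. Obtain $a$ from $y$ by deleting the $\lfloor|y'|/A\rfloor$ elements of $y'$ in the lowest-numbered groups.

Suppose some element of $y'$ remains, and let $j$ be the lowest group containing one. Groups $1,\dots,j$ have fewer than $2^{j+1}$ slots and contain more than $|y'|/A$ elements of $y'$. So the remaining elements of $y'$ weigh at most $|y'|2^{-j}<2A$. The set $y\cap b$ weighs at most $2$. Hence $a\in S^+$, and (11) holds.

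*Item 2.* We reduce from Independent Set with vertices $1,\dots,n$ and target size $K$. Let $M_i=\{0,(A+1)^i\}$ and $\ell=n-K$. The negative points are the edges, and the positive points are the independent sets of size at most $2$.

For an independent set $y$ and an edge $b$, let $a$ consist of $y\cap b$ and the largest element $i$ of $y\setminus b$, if there is one. Then $a\in S^+$. Either $a=y$, or
$$d(y,a)\le\sum_{j<i}(A+1)^j\le(A+1)^i/A\le\|y\setminus b\|/A.$$
So (11) holds for every independent $F$. ∎

## 7 Further Complexity Results

We show that the exponent in Theorems 1 and 2 is nearly optimal, relative to Clique.

**Theorem 5.** *For every $p$, $K$-Clique reduces in time $2^{O(K)}|V|^{O(1)}$ to $\varepsilon$-Counterfactual Explanation over a finite domain, with cost $\|x-y\|^p$, $k=O(K)$ and $\varepsilon=\Omega(K^{-1/q})$. Hence an algorithm with running time $g(\varepsilon)L^{o(\varepsilon^{-q})}$ would solve $K$-Clique in time $g'(K)|V|^{o(K)}$ for some function $g'$.*

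*Proof.* We pass to the complement graph and look for an independent set of size $K<|V|$. By adding an isolated vertex and increasing $K$ if necessary, we may assume that $K$ is odd.

We first construct a domain, a point $x$, a budget, points $s_U$ for $U\subseteq V$ with $|U|\le2$, and numbers $\Gamma,P$ with $\Gamma/P=\Theta(K^{-1/q})$. They have two properties:

- (a) Within the budget, $d(y,s_U)^p=\beta(y)+e_U-\sum_{u\in U}\phi_u(y)$, where $e_U$ is a constant and all terms are $O(P)$ in absolute value.
- (b) For each $K$-set $I\subseteq V$, some $y$ within the budget has $|\phi_u(y)-\Gamma\,\mathbf 1\{u\in I\}|\le\Gamma/32$ for all $u$.

For $p\ge2$, take $M=\{0,1\}^V$, $x=0$ and budget $K$. Put $R=\lceil K^{1/p}\rceil$ and $s_U=R\,\mathbf 1_U$. Both properties hold with
$$P=R^p,\quad\Gamma=R^p-(R-1)^p+1,\quad\beta(y)=\sum_uy_u,\quad e_U=|U|R^p,\quad\phi_u(y)=\Gamma y_u.$$

For $p=1$, let $\iota=2^{1-K}\binom{K-1}{(K-1)/2}=\Theta(K^{-1/2})$. This is the correlation between the majority of $K$ uniform signs and any one of them. The almost independent sample spaces of Naor and Naor [11] give vectors $g_u\in\{\pm1\}^n$, for $u\in V$, with the following property. At a random coordinate, any $K+1$ of them are within total variation distance $\iota/64$ of uniform. The construction takes time $2^{O(K)}|V|^{O(1)}$.

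Take $M=\{\pm1\}^n$, any $x\in M$, budget $2n$, and $s_U=\frac12\sum_{u\in U}g_u$. Property (a) holds with $P=\beta=n$, $e_U=0$ and $\phi_u(y)=\langle y,g_u\rangle/2$. Property (b) holds with $\Gamma=\iota n/2$, by taking the coordinatewise majority of the vectors $g_u$ with $u\in I$.

In both cases, append a coordinate with domain $\{0\}$. Through this coordinate we can add any nonnegative constant to the $p$-th power of the distance to a training point. This can be done with error at most $\Gamma/32$, using any of $K$ distinct rational entries. We create the following training points, whose values are given up to that error and a common term of size $O(P)$.

| Training points | $p$-th power of the distance from $y$ |
|---|---|
| one negative point from $s_{\{u\}}$, for each vertex $u$ | $-\phi_u(y)$ |
| $K$ positive points from $s_\emptyset$ | $-3\Gamma/4$ |
| $K$ positive points from $s_{\{u,v\}}$, for each edge $uv$ | $\Gamma/4-\phi_u(y)-\phi_v(y)$ |

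Set $k=2K-1$. Suppose $I$ is an independent $K$-set, and take $y$ from (b). Then $K$ negative points have value at most $-\Gamma+\Gamma/16$, while all positive points have value at least $-3\Gamma/4-3\Gamma/32$. So $y$ is $\varepsilon$-surely negative for some $\varepsilon=\Omega(\Gamma/P)$.

Suppose there is no independent $K$-set, and let $y$ be within budget. Let $\phi$ be the least $\phi_u(y)$ among its $K$ closest negative points. The farthest of these has value at least $-\phi-\Gamma/32$. Their vertices span an edge, so $K$ positive points have value at most
$$\min\{-3\Gamma/4,\ \Gamma/4-2\phi\}+\Gamma/32\ \le\ -\phi-\Gamma/4+\Gamma/32.$$
Hence every point within budget, including $x$, is positive.

Thus an independent $K$-set exists exactly when $x$ is negative or the algorithm returns a counterfactual. ∎

## 8 Final Remarks

The hardness of finding counterfactuals and of checking sufficient reasons for $k$-NN comes from near-ties. Choosing a smallest set of features stays hard without them. The table summarizes the results, with $\varepsilon$ fixed and $k$ arbitrary in the last column.

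| Problem | Exact neighbors [2] | Up to near-ties |
|---|---|---|
| Counterfactual | NP-complete for Hamming and $\ell_1$, and for $\ell_2$ with $k$ in the input | Polynomial for all $p$ (Thm. 2) |
| Check Sufficient Reason | coNP-complete for Hamming and $\ell_1$, $k\ge3$ | Polynomial for all $p$ over bounded domains (Thm. 2) |
| Minimum Sufficient Reason, discrete setting | NP-complete for $k=1$, $\Sigma_2^p$-complete for $k\ge3$ | $L^{O(\log\log L)}$, and not polynomial unless FPT = W[1] (Thms. 3, 4) |

The guarantees say little on data where most points are nearly tied, and the exponents are too large for direct use. We leave three questions open.

- Theorem 5 uses a growing $k$ and training points outside the domain. What is the best exponent for $k=1$ in the discrete setting?
- What is the complexity of $\varepsilon$-Minimum Sufficient Reason over $[0,1]^n$? Our NP-hardness proof uses features of very different scales.
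- Can the dual distribution of Lemma 3 serve as a branching rule in integer programming solvers for explanations?
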